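\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times,fullpage}
\allowdisplaybreaks

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\ANH}{AdaNormalHedge}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Thirty Experts and No More: The Limits of AdaNormalHedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expert algorithm {\ANH} tracks the sum of the $d$-th powers of the magnitudes of its instantaneous regrets, with $d=1$. \citet{LS15} asked whether the second order choice $d=2$ also has low regret. We show that the answer depends on the number of experts $N$. For $N\le30$, the algorithm satisfies a second order bound, up to log log factors, under every prior. For $N\ge31$, there are a prior and a fixed loss sequence on which its regret to every expert grows linearly. Under the uniform prior, $200$ experts suffice for this. Both directions come from one variational formula, which locates the threshold to within one expert for every $d\in(1,2]$. The threshold stays bounded as $d$ approaches $1$, so $d=1$ is the largest exponent that works for all $N$. We also determine the cost of two natural repairs. The constant in the potential would have to be of order $\sqrt N$. Alternatively, the sums of squares can be started at about $5.93\ln N$. This gives a second order relative entropy bound, and the leading constant is sharp.
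\end{abstract}

\section{Introduction}
In prediction with expert advice \citep{LW94,FS97}, a player repeatedly spreads a unit of weight over $N$ experts and then pays the weighted average of their losses. The player wants to keep the regret, that is, the excess over the total loss of an expert or a mixture of experts, sublinear in the number of rounds.

Adaptive algorithms aim for more: small regret when the losses are benign or a prior over the experts is accurate, without being told in advance. {\ANH} \citep{LS15} achieves this with a closed-form rule that does not involve $N$. It weights an expert through the potential $\exp([R]_+^2/(3C))$, where $R$ is the sum of the instantaneous regrets $r$ to that expert and $C$ is the sum of $|r|^d$. The choice $d=0$ gives NormalHedge.DT \citep{LS14}, and $d=1$ gives {\ANH}. The regret bound scales with $\sqrt C$, so it improves as $d$ grows. At the end of their Appendix~A, Luo and Schapire single out $d=2$ as the ideal exponent, note that their convexity argument does not extend to it, and leave open whether it has low regret.

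We answer this question and determine how far the exponent can be raised. Section~\ref{sec:threshold} defines a critical number of experts and proves that the algorithm has low regret below it and linear regret above it. This has three consequences.
\begin{enumerate}
\item For $d=2$, the algorithm has low regret under every prior if and only if $N\le30$ (Section~\ref{sec:second}). With $31$ experts it can fall linearly behind even the worst expert, and this can happen however small the range of the losses is.
\item For every $d>1$, linear regret is possible with $146$ experts. Replacing the constant $3$ in the potential by $c$ only moves the threshold to $\Theta(c^2)$ (Section~\ref{sec:constant}).
\item For $d=2$, a second order bound in terms of relative entropy holds if $C$ starts at roughly $5.93\ln N$ instead of $0$. Any smaller leading constant still permits linear regret (Section~\ref{sec:head}).
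\end{enumerate}
Thus the first order form of the original guarantee is a limit of the algorithm itself. Both repairs give up independence of $N$, which Luo and Schapire use in their applications to sleeping experts.

\paragraph{Related work.}
Second order bounds are attained by other algorithms, including Prod \citep{CMS07}, Adapt-ML-Prod \citep{GSE14} and Squint \citep{KE15}. Squint also adapts to the prior, and variants of it were recently studied by \citet{Luo26} and \citet{Ora26}. These algorithms cap their learning rates so that an inequality such as $e^{x-x^2}\le1+x$ applies. Our example exploits the failure of such inequalities at very negative $x$. It is well known that too large a learning rate can cause linear regret; see the discussion of Follow the Leader in \citet{REGK14}. In our setting the algorithm tunes its own rates, and each large step lowers them, so the difficulty is to keep them large forever.

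\citet{Fre16} asked a related question about the original NormalHedge \citep{CFH09}, with a single variance shared by all experts. \citet{MZ21} proved an impossibility result for the variance under the player's weights, and \citet{FHPQW26} obtained a positive result for a differently weighted shared variance. Neither covers the rule studied here, which keeps a separate sum for each expert. We know of no earlier regret bound or counterexample for this rule with $d>1$.

\section{The Expert Problem and {\ANH}}\label{sec:setup}
There are $N\ge2$ experts. On round $t$ the player picks a distribution $\bp_t$, observes losses $\ell_{t,i}\in[0,1]$, and has instantaneous regret $r_{t,i}=\sum_jp_{t,j}\ell_{t,j}-\ell_{t,i}$ to expert $i$. The \emph{regret} and the \emph{clock} of expert $i$ are
\[
R_{t,i}=\sum_{\tau\le t}r_{\tau,i},\qquad D_{t,i}=1+\sum_{\tau\le t}|r_{\tau,i}|^d .
\]
For a constant $c>2$, let
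\[
\Phi(R,D)=\exp\Big(\frac{[R]_+^2}{cD}\Big),\qquad w(R,D)=\tfrac12\big(\Phi(R+1,D)-\Phi(R-1,D)\big).
\]
Given a prior $\bq$ with positive coordinates, the algorithm \ANH$(c,d)$ predicts
\[
p_{t,i}\propto q_i\,w(R_{t-1,i},D_{t-1,i}),
\]
and predicts arbitrarily if all these weights vanish. In either case,
\begin{equation}\label{eq:balance}
\textstyle\sum_iq_i\,w(R_{t-1,i},D_{t-1,i})\,r_{t,i}=0 .
\end{equation}
The family of \citet{LS15} is the case $c=3$; their $C_{t,i}$ is our $D_{t,i}-1$. For $d=1$, their Theorem~1 bounds the regret $\bu\cdot\bR_T$ to any distribution $\bu$ by $O\big(\sqrt{(\bu\cdot\bD_T)\RE(\bu\,\|\,\bq)}\big)$, apart from log log terms added to the relative entropy.

\paragraph{Notation.}
We write $[x]_+=\max\{x,0\}$, $\RE$ for relative entropy, and bold letters for vectors indexed by the experts. Let
\[
\kappa=\frac c4,\qquad q_{\min}=\min_iq_i,\qquad \Lambda=\ln\frac{\ln(T+2)}{q_{\min}} .
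\]
Our analysis uses an averaged potential and three quantities derived from it:
\[
F(R,D)=\frac12\int_{R-1}^{R+1}\Phi(s,D)\,ds,\qquad \Psi=F-1,\qquad y=\ln F,\qquad \eta=\frac wF .
\]
Then $w=\partial_RF$, and $w$ and $\Psi$ are positive exactly when $R>-1$. We call $\eta$ the \emph{rate}. A subscript $i$ means evaluation at the current regret and clock of expert $i$.

\section{A Critical Number of Experts}\label{sec:threshold}
When an expert's clock is large, a round multiplies its potential $F$ by approximately $\exp(\eta r-\kappa\eta^2|r|^d)$. Consider a round in which only two experts move: a winner with $r=\alpha$ and $\eta r=a$, and a loser with $r=-\beta$ and $\eta r=-b$. By \eqref{eq:balance}, their prior-weighted potentials must be in the ratio $b:a$.

Accordingly, define a \emph{duel} to be a tuple $(a,b,\alpha,\beta)$ of positive numbers with $\alpha+\beta\le1$. Its \emph{costs} $P,Q$ and its \emph{gain} $g$ are
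\[
P=\kappa a^2\alpha^{d-2},\qquad Q=\kappa b^2\beta^{d-2},\qquad g=\ln\frac{b\,e^{a-P}+a\,e^{-b-Q}}{a+b}.
\]
The critical number of experts is the lowest cost per unit of gain:
\begin{equation}\label{eq:critical}
N^*=N^*(c,d)=\inf\Big\{\frac{P+Q}{g}\;:\;\text{duels with }g>0\Big\}.
\end{equation}
It is finite for every $d>1$ by Theorem~\ref{thm:constant} below.

\begin{theorem}\label{thm:lower}
Let $c>2$ and $d>1$, and consider \ANH$(c,d)$.
\begin{enumerate}
\item Suppose $N\ge3$ and $N>N^*+1$. Then there are a prior and a fixed infinite loss sequence such that $\liminf_{T\to\infty}R_{T,i}/T>0$ for every expert $i$. If $d=2$, the condition $N>N^*+1$ can be weakened to $N>N^*$.
\item Under the uniform prior, for every sufficiently large $N$, there is a fixed infinite loss sequence such that $\liminf_{T\to\infty}R_{T,i}/T>0$ for some expert $i$.
\end{enumerate}
\end{theorem}

The next theorem shows that no other construction succeeds with fewer than $N^*$ experts.

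\begin{theorem}\label{thm:upper}
Let $c>2$, $1<d\le2$ and $N<\nu<N^*$. There is a constant $A=A(c,d,N,\nu)$ such that for every prior, loss sequence, $T$ and $i$, \ANH$(c,d)$ satisfies
\[
R_{T,i}\le A\sqrt{1+\textstyle\sum_{t=1}^T|r_{t,i}|^d}\;\;\Lambda^{\frac{\nu}{2(\nu-N)}} .
\]
\end{theorem}

Complete proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}, and we sketch them below. For a fixed prior, the last factor in Theorem~\ref{thm:upper} is a power of $\ln\ln T$. The worst-case regret therefore jumps from essentially $\sqrt T$ to order $T$ as $N$ crosses the threshold. For $1<d<2$, only $N\in[N^*,N^*+1]$ is left undecided. We do not optimize the constant $A$ or the slope of the linear regret.

\paragraph{Comparison to Squint \citep{KE15}.}
Squint has a second order bound for all $N$, with a better dependence on the prior than Theorem~\ref{thm:upper}. The role of that theorem is to show that the threshold is sharp. The two algorithms differ in their rates, which for Squint never exceed $1/2$. For {\ANH} the rate is about $2[R]_+/(cD)$. When $d=1$ we have $R<D$, which caps the rate implicitly. When $d>1$ this cap disappears, since $n$ steps of size $1/n$ move $R$ by $1$ and $D$ by only $n^{1-d}$.

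\paragraph{Proof sketch of Theorems~\ref{thm:lower} and~\ref{thm:upper}.}
By taking many small steps, the adversary can redistribute potential among the experts almost without moving their clocks. It can therefore stage a duel between any two experts whose rates are suitable. The duel raises the logarithm $L$ of the total potential by $g$. The gain can be positive because the loser cannot lose more potential than it has.

An expert holding a constant share of the potential has $\kappa\eta^2D\approx L$. Its rate is thus sustained if $L$ grows at least as fast as the costs charged to it. Suppose the experts take turns. Then $N$ duels raise $L$ by $Ng$ and cost each expert only $P+Q$. If $Ng>P+Q$, this can go on forever, and $L$, the clocks and the regrets can all be made to grow linearly.

For the converse, we show that no round is more efficient than a duel. In consequence, $\ln L$ grows by at most $1/\nu$ times the growth of $\sum_i\ln D_i$, where clock $i$ counts only while $D_i=O(L)$. The running maximum of $L$ then satisfies $L=O(\Lambda L^{N/\nu})$, which bounds it when $N<\nu$.

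\section{The Second Order Case}\label{sec:second}
We now take $c=3$ and $d=2$, as in the open question. The costs and the gain no longer depend on $\alpha$ and $\beta$. The duel with $a=1/3$ and $b=5/3$ has
\begin{equation}\label{eq:duel}
P+Q=\tfrac{13}6,\qquad g=\ln\big(\tfrac56e^{1/4}+\tfrac16e^{-15/4}\big)>0.0713,
\end{equation}
so $N^*(3,2)<30.4$. This duel is close to optimal.

\begin{theorem}\label{thm:second}
We have $30<N^*(3,2)<30.4$, and \ANH$(3,2)$ behaves as follows.
\begin{enumerate}
\item If $N\le30$, then $R_{T,i}=O\big(\sqrt{1+\sum_tr_{t,i}^2}\;\Lambda^{O(1)}\big)$ for every prior and loss sequence, with absolute implied constants.
\item If $N\ge31$, then for every $\delta\in(0,1]$ there are a prior and a fixed sequence of losses in $[0,\delta]$ such that $\liminf_TR_{T,i}/T>0$ for all $i$.
\item If $N\ge200$ and the prior is uniform, then there is a fixed sequence of losses in $[0,1]$ such that $\liminf_TR_{T,i}/T>0$ for all $i$.
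\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:second}. The prior in part~2 favors one expert and is uniform on the others. Its only purpose is to make large rates available at the start. For the uniform prior we do not determine the exact threshold: the smallest $N$ that allows linear regret lies between $31$ and $200$.

\section{Other Exponents and Two Repairs}
We next consider three ways one might try to avoid the example: a smaller exponent, a larger constant, and a larger initial clock. The proofs are in Appendix~\ref{app:repairs}, and Table~\ref{tab:summary} collects the results for $c=3$.

\subsection{Changing the Exponent or the Constant}\label{sec:constant}
\begin{theorem}\label{thm:constant}
Let $c>2$. If $1<d\le2$, then $(c-2)^2/4\le N^*(c,d)<16c^2+1$. If $d>2$, then $N^*(c,d)=0$.
\end{theorem}

The upper bound does not grow as $d\to1$. With $c=3$, the algorithm is safe for every $N$ at $d=1$, and can fail with $146$ experts at every $d>1$. For $1<d\le2$, low regret under all priors on $N$ experts requires $c>\sqrt{N-2}/4$, and $c>2+2\sqrt N$ suffices.

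\begin{table}[t]
\caption{Behavior of \ANH$(3,d)$ as a function of the number of experts}
\label{tab:summary}
\begin{center}\small
\begin{tabular}{|c|c|c|c|}
\hline
Exponent & Low regret, all priors & Linear regret, some prior & Linear regret, uniform prior\\
\hline
$d=1$ (Luo--Schapire) & all $N$ & never & never\\
\hline
$1<d<2$ (this work) & $N<N^*$ & $N>N^*+1$, e.g.\ $N\ge146$ & all large $N$\\
\hline
$d=2$ (this work) & $N\le30$ & $N\ge31$ & $N\ge200$\\
\hline
$d>2$ (this work) & --- & $N\ge3$ & all large $N$\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Giving the Clocks a Head Start}\label{sec:head}
\citet{FHPQW26} start their shared clock at a multiple of $\ln N$. The same device works for separate clocks, and we can identify the smallest multiple. Let $b_*\approx0.474$ be the root in $(0,1)$ of $e^{-b-3b^2/4}=1-b$, and let $\sigma_*=4/(3b_*^2)\approx5.93$.

\begin{theorem}\label{thm:head}
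Run \ANH$(3,2)$ with the clocks $D_{t,i}=G+\sum_{\tau\le t}r_{\tau,i}^2$, where $G\ge1$.
\begin{enumerate}
\item Let $0<\sigma<\sigma_*$ and let the prior be uniform. For all sufficiently large $N$ and all $G\le\sigma\ln N$, there is a fixed loss sequence with $\liminf_TR_{T,i}/T>0$ for some $i$.
\item Let $\sigma>\sigma_*$. There is a constant $A=A(\sigma)$ such that for every $N$, $T$ and prior, if $G\ge\sigma\Lambda+A$, then for every loss sequence and distribution $\bu$,
\[
\bu\cdot\bR_T\le\sqrt{3(\bu\cdot\bD_T)\big(\RE(\bu\,\|\,\bq)+\ln\ln(T+2)+A\big)} .
\]
\end{enumerate}
\end{theorem}

Under the uniform prior $\Lambda=\ln N+\ln\ln(T+2)$, so the two parts match in the coefficient of $\ln N$. Part~2 is a second order version of the guarantee of \citet{LS15}. The price is that the algorithm must know $q_{\min}$ and an upper bound on $\ln\ln T$.

\begin{thebibliography}{99}\small
\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
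N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Chaudhuri et~al.(2009)]{CFH09}
K.~Chaudhuri, Y.~Freund, and D.~Hsu. A parameter-free hedging algorithm. In \emph{NIPS}, 2009.
\bibitem[de~Rooij et~al.(2014)]{REGK14}
S.~de~Rooij, T.~van Erven, P.~D. Gr\"unwald, and W.~M. Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014.
\bibitem[Freund(2016)]{Fre16}
Y.~Freund. Open problem: Second order regret bounds based on scaling time. In \emph{COLT}, 2016.
\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 55, 1997.
\bibitem[Freund et~al.(2026)]{FHPQW26}
Y.~Freund, N.~J.~A. Harvey, V.~S. Portella, Y.~Qi, and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.
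\bibitem[Gaillard et~al.(2014)]{GSE14}
P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.
\bibitem[Koolen and van Erven(2015)]{KE15}
W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.
\bibitem[Littlestone and Warmuth(1994)]{LW94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.
\bibitem[Luo(2026)]{Luo26}
H.~Luo. A short note on a variant of the Squint algorithm. arXiv:2603.03409, 2026.
\bibitem[Luo and Schapire(2014)]{LS14}
H.~Luo and R.~E. Schapire. A drifting-games analysis for online learning and applications to boosting. In \emph{NIPS}, 2014.
\bibitem[Luo and Schapire(2015)]{LS15}
H.~Luo and R.~E. Schapire. Achieving all with no parameters: Adaptive NormalHedge. arXiv preprint, February 2015. Conference version in \emph{COLT}, 2015.
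\bibitem[Marinov and Zimmert(2021)]{MZ21}
T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.
\bibitem[Orabona(2026)]{Ora26}
F.~Orabona. A note on how to remove the $\ln\ln T$ term from the Squint bound. arXiv:2604.26926, 2026.
\end{thebibliography}

\appendix
\section{Complete proof of Theorem~\ref{thm:lower}}\label{app:lower}
Rescaling the prior does not change the algorithm, so we allow unnormalized priors in the proofs. We use four lemmas. The first describes the effect of one round on one expert.

\begin{lemma}\label{lem:local}
Let $R\in\mathbb R$ and $D\ge1$, and evaluate $y$ and $\eta$ at $(R,D)$.
\begin{enumerate}
\item[(a)] We have $[R]_+\le\sqrt{cDy}\le[R]_++1$, \ $\big|\eta-\frac{2[R]_+}{cD}\big|\le\frac2{cD}$, \ and \ $|\eta\sqrt{\kappa D}-\sqrt y|\le2$.
\item[(b)] For every $M$ there is $A=A(c,M)$ such that if $|r|\le1$, $v=|r|^d$ and $\eta^2v\le M$, then
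\[
\big|\ln F(R+r,D+v)-y-(\eta r-\kappa\eta^2v)\big|\le A\,\frac{r^2+v}{D}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Convexity and monotonicity of $\Phi(\cdot,D)$ give $\Phi(R,D)\le F\le\Phi([R]_++1,D)$, which is the first claim in (a). Draw $s\in[R-1,R+1]$ with density proportional to $\Phi(s,D)$, and let $\theta=2[s]_+/(cD)$. Since $\partial_s\Phi=\theta\Phi$, we have $\eta=\E\theta$, which gives the second claim. The third holds because $\eta\sqrt{\kappa D}$ and $\sqrt y$ are both within $1/\sqrt{cD}$ of $[R]_+/\sqrt{cD}$.

For (b), let $Z=\theta r-\kappa\theta^2v$. The function $\ln\Phi$ is jointly convex, with gradient $(\theta,-\kappa\theta^2)$ at $(s,D)$. Hence
\[
Z\le\ln\frac{\Phi(s+r,D+v)}{\Phi(s,D)}\le\frac{([s]_++r)^2}{c(D+v)}-\frac{[s]_+^2}{cD}=Z+\frac{(r-2\kappa\theta v)^2}{c(D+v)} .
\]
The variable $\theta$ ranges over an interval of length at most $4/(cD)$ that contains $\eta$. On this interval $\theta^2v=O(1)$, so $(r-2\kappa\theta v)^2=O(r^2+v)$. Exponentiating and taking expectations gives
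\[
\ln F(R+r,D+v)-y=\ln\E e^Z+O\big((r^2+v)/D\big).
\]
Since $dZ/d\theta=r-2\kappa\theta v$, the range of $Z$ has squared length $O((r^2+v)/D^2)$. By Jensen's inequality and Hoeffding's lemma, $\ln\E e^Z=\E Z+O((r^2+v)/D^2)$. Finally, $\E Z=\eta r-\kappa\eta^2v-\kappa v\operatorname{Var}\theta$, and $\operatorname{Var}\theta=O(D^{-2})$.
\end{proof}

A \emph{state} is a pair $(\bR,\bD)$. At a state with some positive weight, call a vector $\br$ \emph{playable} if $\sum_iq_iw_ir_i=0$ and $\max_ir_i-\min_ir_i<1$. The losses $\ell_i=\max_jr_j-r_i$ then produce exactly these instantaneous regrets. The algorithm is deterministic at such states, so a sequence of playable moves defines a loss sequence that can be fixed in advance. We say that expert $j$ \emph{balances} a move if $w_j>0$ and $r_j$ is chosen to make $\sum_iq_iw_ir_i=0$. Coordinates that are not mentioned are zero.

Let $W=\sum_iq_iF_i$, and call $\pi_i=q_iF_i/W$ the \emph{share} of expert $i$. The next lemma, which is where $d>1$ enters, changes the shares at almost no cost.

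\begin{lemma}\label{lem:transfer}
Let $\gamma=\min\{d,2\}>1$ and $\mu>0$. Suppose that the current shares $\pi^{(0)}$ and a target distribution $\pi^{(n)}$ have all coordinates at least $\mu$, and put $\pi^{(k)}=\pi^{(0)}+\frac kn(\pi^{(n)}-\pi^{(0)})$. Define a \emph{transfer} to be the $n$ rounds in which round $k$ plays
\[
r_i=\big(\pi_i^{(k)}/\pi_i-1\big)/\eta_i ,
\]
with the current shares and rates. If $n\ge n_0(c,d,\mu)$, then for as long as all rates lie in $[\mu,1/\mu]$, round $k$ is playable, has $r_i=O(1/n)$, changes $\ln W$ by $O(n^{-\gamma})$, and ends with shares $\pi_i^{(k)}e^{O(n^{-\gamma})}$. The implied constants depend only on $c,d,\mu$.
\end{lemma}
\begin{proof}
Assume inductively that $|\ln(\pi_i/\pi_i^{(k-1)})|\le1/n$ before round $k$. Then $x_i=\eta_ir_i=O(1/n)$ and $r_i=O(1/n)$. Also $\sum_iq_iw_ir_i=W\sum_i(\pi_i^{(k)}-\pi_i)=0$, so the move is playable. By Lemma~\ref{lem:local}(b), $y_i$ changes by $x_i+O(n^{-\gamma})=\ln(1+x_i)+O(n^{-\gamma})$. Thus $q_iF_i$ becomes $W\pi_i^{(k)}e^{O(n^{-\gamma})}$. This proves the claims, and it restores the inductive hypothesis for large $n$ because $\gamma>1$.
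\end{proof}

In particular, a whole transfer changes $\ln W$ and each clock by $O(n^{1-\gamma})$. Call $X=\sum_iq_i\Psi_i$ the \emph{excess} of a state. Call a state \emph{attainable} if it is a limit of states that can be reached from the initial one by playable moves.

\begin{lemma}\label{lem:free}
If $(\bR,\bD)$ is attainable and has positive excess, then so is every state $(\bR',\bD')$ with the same excess and with $R_i'\ge-1$ and $D_i'\ge D_i$ for all $i$.
\end{lemma}
\begin{proof}
The attainable states form a closed set. A move preserves attainability if it is given by a rule that is continuous and playable in a neighborhood of the current state. Transfers and balanced moves are of this kind. Note also that on $\{R\ge-1\}$, the regret $R$ is a continuous function of $(\Psi,D)$.

First let $\bD'=\bD$, and suppose that all $R_i$ and $R_i'$ exceed $-1$. Consider the states with these clocks and this excess whose shares lie on the segment between the two share vectors. They form a compact set on which all rates are positive, so the rates are bounded above and below on a neighborhood of it. By Lemma~\ref{lem:transfer} and induction on the round, a transfer with large $n$ stays in that neighborhood. Its endpoint tends to $(\bR',\bD)$.

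Next let $\bD'=\bD$ with no further assumption. Some expert has positive weight, and we let it balance the following moves. An expert with $R_i<-1$ has zero weight, so it can be raised to $-1$ in $n$ equal steps. This affects no other expert and adds $O(n^{1-d})$ to its clock, and we let $n\to\infty$. A further move $r_i=t$ for all experts at $-1$ makes every regret exceed $-1$. It changes the clocks and the excess by $o(1)$ as $t\to0$. The first case and closedness now give $(\bR',\bD)$.

Finally, to raise clock $i$, pass to a state with $R_i=-1$ and play $r_i=-t$ followed by $r_i=t$. Expert $i$ has zero weight on both rounds, so the only effect is to add $2t^d$ to $D_i$. Repeating this with small $t$ gives any desired increase.
\end{proof}

Fix a duel with $g>0$ and $\alpha+\beta<1$. A \emph{schedule} on a set $S$ of experts consists of target rates $\bar\eta_i>0$ for $i\in S$ and a list of $m$ pairs $(h,l)$ of distinct experts in $S$. Each pair must satisfy $\bar\eta_h=a/\alpha$ and $\bar\eta_l=b/\beta$. It charges $P$ to the winner $h$ and $Q$ to the loser $l$. Let $\lambda_i$ be the total charge to $i$, and put $\rho_i=\kappa\bar\eta_i^2$. The schedule is \emph{sustainable} if $\lambda_i<mg$ for all $i\in S$.

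\begin{lemma}\label{lem:cycle}
For every sustainable schedule there is $Y>0$, independent of the prior, the initial state and the experts outside $S$, with the following property. If some attainable state satisfies
\begin{equation}\label{eq:start}
\ln\frac{X}{|S|\,q_i}\ge\max\{Y,\rho_iD_i\}\qquad\text{for all }i\in S,
\end{equation}
then some sequence of playable moves has $\liminf_TR_{T,i}/T>0$ for all $i\in S$.
\end{lemma}
\begin{proof}
In this proof $W$ and the shares refer to the experts in $S$ only. Define
\[
L=\ln(W/|S|),\qquad z_i=L-\ln q_i-\rho_iD_i,\qquad \zeta=\min_{i\in S}(mg-\lambda_i)>0 .
\]
Call a state \emph{regular} if $|z_i|\le\zeta$, $\pi_i\ge1/(2|S|)$ and $D_i\ge D_{\min}$ for all $i\in S$. The constant $D_{\min}$ is chosen below, and we set $Y=(D_{\min}+1)\max_i\rho_i$.

By Lemma~\ref{lem:free} and \eqref{eq:start}, we can put all of the excess on $S$ and attain the state with $q_iF_i=e^L$ and $\rho_iD_i=L-\ln q_i$ for $i\in S$. It has equal shares, $z_i=0$ and $D_i>D_{\min}$. So some nearby state is regular and can actually be reached. From then on the experts outside $S$ get $r_i=0$ and play no role.

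Fix an integer $k$ with $k\rho_i\alpha^d\ge2mg$ for all $i\in S$. From a regular state we play the following \emph{cycle}, in which every transfer has $n$ rounds.
\begin{enumerate}
\item For each scheduled pair $(h,l)$, transfer to the shares that give $\epsilon$ to each other expert and split the rest between $h$ and $l$ in the ratio $b:a$. Then play $r_l=-\beta$, balanced by $h$.
\item For each $i\in S$, choose $t_i\in[0,\alpha]$ with $k\rho_it_i^d=mg-\lambda_i+z_i$. Here $z_i$ is taken at the start of the cycle, so the right side lies in $[0,2mg]$. Transfer to the shares that give $\epsilon$ to $i$ and are equal on the others. Then play $r_i=-t_i$ for $k$ rounds, balanced by another expert $j\in S$.
\item Transfer to equal shares.
\end{enumerate}
We write $\approx$ for equality up to an error that can be made arbitrarily small, uniformly over priors and regular states, by choosing first $\epsilon$ small, then $n$ large, and then $D_{\min}$ large.

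At a regular state, $y_i=\rho_iD_i+z_i+\ln(|S|\pi_i)=\rho_iD_i+O(1)$. Lemma~\ref{lem:local}(a) therefore gives
\begin{equation}\label{eq:ray}
R_i=\tfrac c2\,\bar\eta_iD_i+O(1).
\end{equation}
The length of a cycle does not depend on $D_{\min}$, and a playable move changes $R_i$ and $D_i$ by at most $1$. So, as long as the moves are playable, Lemma~\ref{lem:local} shows that $\eta_i\approx\bar\eta_i$ and that a round changes $y_i$ by $\approx\bar\eta_ir_i-\rho_i|r_i|^d$. We check the three kinds of rounds.

Consecutive transfers are separated by at most $k$ rounds. The shares at the start of a transfer are thus bounded below by a constant that does not depend on $n$ or $D_{\min}$. By Lemma~\ref{lem:transfer}, each transfer is playable, reaches its target approximately, and changes $L$ and the clocks by $\approx0$.

In step~1 we have $r_h=\beta\pi_l\eta_l/(\pi_h\eta_h)\approx\alpha$, so the move is playable. It raises $L$ by $\approx g$, raises $\rho_hD_h$ by $\approx P$, and raises $\rho_lD_l$ by $Q$.

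In step~2 the share of $i$ stays $O(\epsilon)$, so $r_j=O(\epsilon)$. These moves are playable. They raise $\rho_iD_i$ by $mg-\lambda_i+z_i$ and change $L$ and $D_j$ by $\approx0$.

Altogether $L$ rises by $\approx mg$ and $\rho_iD_i$ rises by $\approx mg+z_i$, so the new $z_i$ is $\approx0$. For suitable $\epsilon$, $n$ and $D_{\min}$, every cycle therefore ends at a regular state and raises $L$ by at least $mg/2$. Repeat the cycle forever. Its length is fixed, so $L$ grows linearly in time. By regularity so does each $D_i$, and by \eqref{eq:ray} so does each $R_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first construct a sustainable schedule on $N>N^*+1$ experts. Choose a duel with $g>0$ and $(P+Q)/g+1<N$. By continuity we may assume $\alpha+\beta<1$. Take $N_1=\lfloor P/g\rfloor+1$ winners and $N_2=N-N_1>Q/g$ losers, and list all $m=N_1N_2$ pairs. A winner is charged $N_2P<mg$ and a loser is charged $N_1Q<mg$.

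If $d=2$ and $N>N^*$, choose $a,b$ with $P+Q<Ng$. Give all experts the same target rate $\bar\eta>a+b$, and set $\alpha=a/\bar\eta$ and $\beta=b/\bar\eta$. The $N$ pairs $(i,i+1)$, with indices modulo $N$, charge each expert $P+Q$. We call this the \emph{cyclic schedule}.

For part~2, fix a sustainable schedule on a set $S$ of $\lfloor N^*\rfloor+2$ experts. The initial state has $D_i=1$ and $X/q_i=N\Psi(0,1)$, so \eqref{eq:start} holds when $N$ is large.

For part~1, take a sustainable schedule on all $N$ experts. Since $N\ge3$, we can number them so that some scheduled pair $(h,l)$ avoids expert $1$. Fix an integer $k\ge1$ with
\[
\ln(\Psi(0,1)/N)+kg>\max\{Y,\max\nolimits_i\rho_i\}.
\]
Let $q_1=1$ and $q_i=e^{-H}$ for $i>1$, and let $H\to\infty$. The initial excess is $\Psi(0,1)+o(1)$. Use Lemma~\ref{lem:free} to raise the clocks of $h$ and $l$ until $\rho_iD_i=H-\sqrt H$. Then repeat the following $k$ times: put the whole excess on $h$ and $l$ in the ratio $b:a$, and play $r_l=-\beta$, balanced by $h$.

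Before each of these moves, both experts have $y_i=H+O(1)$, $\rho_iD_i=H-\sqrt H+O(1)$ and $q_iF_i=q_i\Psi_i+o(1)$. By Lemma~\ref{lem:local}, $\eta_i\to\bar\eta_i$ and $r_h\to\alpha$, so the move is playable and multiplies the excess by $e^g+o(1)$. For large $H$ we thus attain a state with $\ln(X/N)>\max\{Y,\max_i\rho_i\}$, with $\rho_iD_i\le H$ for $i\in\{h,l\}$, and with all other clocks equal to $1$. This state satisfies \eqref{eq:start}, and Lemma~\ref{lem:cycle} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Here $d\le2$, so $r^2\le|r|^d$ for $|r|\le1$. We first put the error in Lemma~\ref{lem:local} into a form that telescopes.

\begin{lemma}\label{lem:step}
For every $M$ and $\epsilon\in(0,1)$ there is $B_0$ such that if $|r|\le1$, $v=|r|^d$ and $\eta^2v\le M$, then
\[
F(R+r,D+v)\le F(R,D)\,e^{\eta r-(1-\epsilon)\kappa\eta^2v}+B_0\ln(1+v/D).
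\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}(b), the left side is at most $F\exp(\eta r-\kappa\eta^2v+2Av/D)$. If $\epsilon\kappa\eta^2D\ge2A$, we are done. Otherwise $F$ is bounded by a constant, by Lemma~\ref{lem:local}(a). The claim then follows from $\eta r-\kappa\eta^2v\le1/c$, from $e^{2Av/D}\le1+e^{2A}v/D$, and from $v/D\le2\ln(1+v/D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\epsilon\in(0,1)$ so that $\kappa_0=(1-\epsilon)\kappa>1/2$ and $(1/N^*+\epsilon)(1+\epsilon)^2\le1/\nu$. For any $\kappa_0>1/2$,
\begin{equation}\label{eq:prod}
e^{x-\kappa_0x^2}\le1+x\qquad\text{for all }x\ge-b_0,\quad\text{where }b_0=1-\tfrac1{2\kappa_0},
\end{equation}
because $\ln(1+x)-x+\kappa_0x^2$ has derivative $x(2\kappa_0-\frac1{1+x})$. Choose $K\ge1$ with $\sqrt{2/(\kappa K)}\le\min\{b_0,\kappa b_0^2/N^*\}$. Let $B$ be a large constant, at least the $B_0$ of Lemma~\ref{lem:step} for $M=2\nu/\kappa$. Rescale the prior so that its smallest coordinate is $1$, and for $t\le T$ define
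\begin{equation}\label{eq:U}
U_t=B+\sum_iq_i\Big(F(R_{t,i},D_{t,i})+B\ln\frac{(T+1)D_{0,i}}{D_{t,i}}\Big),\qquad L_t=\ln U_t .
\end{equation}
Then $L_t\ge\ln B$ and $L_0\le\Lambda+O(1)$.

Fix a round, and use primes for values after it. Put
\[
x_i=\eta_ir_i,\qquad v_i=|r_i|^d,\qquad P_i=\kappa\eta_i^2v_i\ge\kappa x_i^2,\qquad \delta_i=\ln(D_i'/D_i).
\]
Since $y_i\le L$ and $B$ is large, Lemma~\ref{lem:local}(a) gives
\begin{equation}\label{eq:rate}
\kappa\eta_i^2D_i\le(\sqrt L+2)^2\le(1+\epsilon)L .
\end{equation}
Call $i$ \emph{fast} if $D_i\le KL$, and \emph{slow} otherwise. By \eqref{eq:rate}, a slow expert has $|x_i|\le\sqrt{2/(\kappa K)}$. We claim that
\begin{equation}\label{eq:growth}
L'-L\le\frac L\nu\sum_{i\text{ fast}}\delta_i .
\end{equation}

Suppose first that $Lv_i/D_i\ge\nu$ for some $i$. This expert is fast and $\delta_i\ge v_i/(2D_i)$, so the right side of \eqref{eq:growth} is at least $1/2$. For $r\ne0$, the Cauchy--Schwarz inequality gives $\frac{([s]_++r)^2}{D+v}\le\frac{[s]_+^2}D+\frac{r^2}v\le\frac{[s]_+^2}D+1$. So no $F_j$ grows by more than a factor $e^{1/c}$, and $L'-L\le1/c<1/2$.

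Now suppose that $Lv_i/D_i<\nu$ for all $i$. Then $P_i\le2\nu$ by \eqref{eq:rate}. Also $v_i/D_i\le\nu/\ln B$, so $v_i/D_i\le(1+\epsilon)\delta_i$ for large $B$, and hence
\begin{equation}\label{eq:cost}
P_i\le(1+\epsilon)^2L\,\delta_i .
\end{equation}
Let $\omega_i=q_iF_i/U$, and add an index $0$ with $\omega_0=1-\sum_{i\ge1}\omega_i$ and $x_0=P_0=0$. Lemma~\ref{lem:step} and \eqref{eq:balance} give
\begin{equation}\label{eq:mix}
\frac{U'}U\le\sum_{i=0}^N\omega_i\,e^{x_i-(1-\epsilon)P_i},\qquad\sum_{i=0}^N\omega_ix_i=0 .
\end{equation}
Over all distributions $\omega$ that satisfy this constraint, the bound is largest at an extreme point. An extreme point is either a single index with $x_i=0$, or two indices whose $x$ values have opposite signs. So if $L'>L$, there are $i,j$ with $x_i=a>0$ and $x_j=-b<0$ such that
\begin{equation}\label{eq:two}
0<L'-L\le\ln\frac{b\,e^{a-(1-\epsilon)P_i}+a\,e^{-b-(1-\epsilon)P_j}}{a+b}.
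\end{equation}
By \eqref{eq:prod}, the right side can be positive only if $b>b_0$. Thus $j$ is fast and $P_j\ge\kappa b_0^2$. If $i$ is slow, then \eqref{eq:two} gives
\[
L'-L\le a\le\kappa b_0^2/N^*\le P_j/N^* .
\]
If $i$ is fast, observe that $(a,b,r_i,-r_j)$ is a duel with costs $P_i$ and $P_j$. Then \eqref{eq:two} and \eqref{eq:critical} give $L'-L\le(1/N^*+\epsilon)(P_i+P_j)$. In both cases, \eqref{eq:cost} and the choice of $\epsilon$ yield \eqref{eq:growth}.

Let $\bar L=\max_{t\le T}L_t$. Over the rounds on which expert $i$ is fast, the $\delta_i$ sum to at most $\ln(K\bar L+1)$. Summing \eqref{eq:growth} and using $\ln(L'/L)\le(L'-L)/L$, we obtain
\[
\bar L\le L_0\big((K+1)\bar L\big)^{N/\nu},\qquad\text{that is,}\qquad \bar L\le(K+1)^{\frac N{\nu-N}}L_0^{\frac\nu{\nu-N}} .
\]
Finally, $R_{T,i}\le\sqrt{cD_{T,i}\bar L}$ by Lemma~\ref{lem:local}(a), and $L_0=O(\Lambda)$ because $\Lambda\ge\ln(2\ln3)$.
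\end{proof}

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}
Throughout this appendix $c=3$, $d=2$ and $\kappa=3/4$. The first lemma bounds the critical number from below. The second gives the explicit estimates needed for the uniform prior.

\begin{lemma}\label{lem:thirty}
Every duel has $g\le\mu(a^2+b^2)$, where $\mu=0.02499$. Hence $N^*(3,2)\ge\kappa/\mu>30$.
\end{lemma}
\begin{proof}
Let $f(x)=e^{x-3x^2/4}$, so that $e^g=(bf(a)+af(-b))/(a+b)$. If $b\le1/3$, then $g\le0$ by \eqref{eq:prod}. So let $b\ge1/3$, and put $E=e^{\mu b^2}-1$ and $\lambda=(1+E-f(-b))/b>0$. Since $(a+b)e^{\mu(a^2+b^2)}\ge(a+b)(1+E)+\mu a^2b$, it suffices to show
\begin{equation}\label{eq:goal}
f(a)-1\le E+\lambda a+\mu a^2 .
\end{equation}
The function $f$ decreases beyond $2/3$, so we may assume $a\le2/3$. On $[0,2/3]$ we have $f'''=(t^3-\frac92t)f\le0$, where $t=1-\frac32a\in[0,1]$. Thus $(f(a)-1)/a=\int_0^1f'(sa)\,ds$ is concave there, and its tangent at $a=1/3$ gives
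\[
f(a)-1\le(5.5e^{1/4}-6)\,a-(7.5e^{1/4}-9)\,a^2\le1.0622\,a-0.6301\,a^2 .
\]
Let $\tau=0.6301+\mu$. As $E+\tau a^2\ge2a\sqrt{\tau E}$, inequality \eqref{eq:goal} follows if $\lambda+2\sqrt{\tau E}\ge1.0622$. Using $E\ge\mu b^2+\mu^2b^4/2$ and $\sqrt E\ge\sqrt\mu\,b(1+\mu b^2/4)$, we find
\[
b\big(\lambda+2\sqrt{\tau E}-1.0622\big)\ge J(b):=1-1.0622\,b+0.2808\,b^2+0.0019\,b^4-e^{-b-3b^2/4}.
\]
It remains to check that $J>0$ on $[1/3,\infty)$. Direct evaluation gives
\[
\begin{array}{c|cccccccc}
b & 1/3 & 0.7 & 1.25 & 1.5 & 1.62 & 1.7 & 1.75 & 1.85\\\hline
10^4J(b)\ge & 179 & 506 & 268 & 68 & 16 & 7 & 14 & 61
\end{array}
\]
The function $e^{-b-3b^2/4}$ is convex for $b\ge1/3$, so $J''\le0.64$ on $[1/3,1.85]$. Between adjacent nodes at distance $\Delta$, therefore, $J$ is at least the smaller endpoint value minus $0.08\Delta^2$. This is positive on all seven intervals. For $b\ge1.85$, the polynomial part of $J$ is increasing, and so is $J$.
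\end{proof}

\begin{lemma}\label{lem:explicit}
For $R>-1$ and $D\ge1$, let $\xi=w/\Psi$. Then $\frac34D\xi^2\ge\max\{2.45,\ln(1+\Psi)\}$, and for $r\ge0$,
\[
\Psi(R+r,D+r^2)\ge\Psi(R,D)\Big(1+\xi r\big(1-\tfrac34\xi r-\tfrac12r\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $z=[s]_+^2/(3D)$ and $\varphi=e^z-1$. Then $\Psi$ and $\sqrt{\kappa D}\,w$ are the uniform averages of $\varphi$ and $e^z\sqrt z$ over $s\in[R-1,R+1]$.

The function $(1-e^{-z})^2/z$ is largest at the positive root of $e^z=1+2z$, where it equals $4z/(1+2z)^2$. This root exceeds $1.25$, so the maximum is at most $1/2.45$. Hence $e^z\sqrt z\ge\sqrt{2.45}\,\varphi$, and averaging gives $\kappa D\xi^2\ge2.45$.

Also $e^z\sqrt z\ge\varphi\sqrt{\ln(1+\varphi)}$. The right side is convex in $\varphi$, because its derivative $\sqrt z+(1-e^{-z})/(2\sqrt z)$ increases with $z$. Jensen's inequality gives $\kappa D\xi^2\ge\ln(1+\Psi)$.

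Together with Lemma~\ref{lem:local}(a), this implies $R\le\frac32D\xi$. Since $-\partial_D\Phi=\frac{[s]_+}{2D}\partial_s\Phi$, we get $-\partial_D\Psi\le\frac{R+1}{2D}w\le(\frac34\xi+\frac12)w$. The last claim now follows from the joint convexity of $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
The bounds on $N^*$ are Lemma~\ref{lem:thirty} and \eqref{eq:duel}. Part~1 follows from Theorem~\ref{thm:upper}, and part~2 with $\delta=1$ follows from Theorem~\ref{thm:lower}. For smaller $\delta$, require $\max_ir_i-\min_ir_i<\delta$ in the definition of a playable move, and use the cyclic schedule with $\bar\eta>(a+b)/\delta$. Every move in Appendix~\ref{app:lower} is either as small as we like or has range at most $\alpha+\beta+o(1)<\delta$, so the same proof applies.

For part~3, let $q_i=1$. We have $\Psi(0,1)\ge\frac12\int_0^1(\frac{s^2}3+\frac{s^4}{18})\,ds=\frac{11}{180}$, so initially $0.9X\ge11$. In step $k=0,1,\dots$, take the loser $l$ from $2,\dots,N$ in rotation. Use Lemma~\ref{lem:free} to set $\Psi_1=0.9X$ and $\Psi_l=0.1X$, and play $r_l=-1.62/\xi_l$, balanced by expert $1$. This gives $r_1=0.18/\xi_1$.

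If $\xi_1,\xi_l>1.8$, then $r_1<0.1$ and $|r_l|<0.9$, so the move is playable. By Lemma~\ref{lem:explicit}, it multiplies the excess by at least $0.9(1+0.18\cdot0.815)>e^{0.031}$. We show by induction that $\xi_1,\xi_l>1.8$ at every step. If this holds before step $k$, then at step $k$,
\[
0.9X\ge11e^{0.031k},\qquad D_1\le1+0.01k,\qquad D_l\le1+0.81\lfloor k/199\rfloor .
\]
By Lemma~\ref{lem:explicit}, we have $\xi>1.8$ whenever $D=1$ or $\ln(1+\Psi)>2.43D$. For expert $1$, convexity in $k$ gives
\[
\ln(1+11e^{0.031k})\ge\ln12+\tfrac{11}{12}\cdot0.031k>2.43(1+0.01k).
\]
For the loser, $D_l=1$ if $k<199$. Otherwise $\ln(0.1X)\ge0.031k>2.43+0.01k\ge2.43D_l$. This completes the induction.

For every $k$ we have thus attained a state with $\ln X\ge0.031k$ and all clocks at most $2+0.01k$. Take the cyclic schedule on all $N$ experts with the duel \eqref{eq:duel} and $\bar\eta=2.02$. Then $\rho_i<3.07$, so \eqref{eq:start} holds for large $k$, and Lemma~\ref{lem:cycle} applies.
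\end{proof}

\section{Proofs of Theorems~\ref{thm:constant} and~\ref{thm:head}}\label{app:repairs}
\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $1<d\le2$. The duel with $\alpha=\beta=1/2$, $a=1/(2c)$ and $b=2$ has $P\le1/(8c)$ and $Q\le2c$. Its gain satisfies $g>a-P-\ln(1+a/2)>1/(8c)$, so $N^*<16c^2+1$. Conversely, every duel has $P\ge\kappa a^2$ and $Q\ge\kappa b^2$, so $g\le\max_x(x-\kappa x^2)=1/c$. If $g>0$, then \eqref{eq:prod} with $\kappa_0=\kappa$ forces $b>1-2/c$. Hence $(P+Q)/g\ge c\kappa(1-2/c)^2=(c-2)^2/4$.

For $d>2$, take $a=b=1$ and let $\alpha=\beta\to0$. Then $P,Q\to0$ while $g\to\ln\cosh1>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:head}]
The function $(x-\ln(1+x))/x^2=\int_0^1\frac{t\,dt}{1+tx}$ is strictly decreasing on $(-1,\infty)$ and equals $\kappa=3/4$ at $x=-b_*$. Also $\kappa b_*^2\sigma_*=1$.

For part~1, choose $b_*<b<\bar\eta<1$ with $\rho=\kappa\bar\eta^2<1/\sigma$. As $a\to0$,
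\[
e^g=1+\tfrac ab\big(e^{-b-\kappa b^2}-1+b\big)+O(a^2),
\]
and the coefficient of $a$ is positive because $b>b_*$. Fix $a$ with $g>0$ and $a+b<\bar\eta$. Take the cyclic schedule on a fixed set $S$ of more than $\max\{2,(P+Q)/g\}$ experts. Since $\Psi(0,G)\ge1/(18G)$, the initial state has $\ln\frac{X}{|S|q_i}\ge\ln N-O(\ln\ln N)$. For large $N$ this exceeds $\max\{Y,\rho\sigma\ln N\}$, so \eqref{eq:start} holds and Lemma~\ref{lem:cycle} applies.

For part~2, choose $b\in(0,b_*)$ with $\kappa b^2\sigma>1$. By the monotonicity above, there is $\epsilon\in(0,1)$ such that $e^{x-(1-\epsilon)\kappa x^2}\le1+x$ for all $x\ge-b$. Define $U_t$ and $L_t$ by \eqref{eq:U}, with the prior rescaled as there and with $B$ the constant of Lemma~\ref{lem:step} for $M=1$. Again $L_0\le\Lambda+O(1)$, so a large enough $A$ ensures $(\sqrt{L_0}+2)^2\le\kappa b^2G$.

If $L_t\le L_0$, then Lemma~\ref{lem:local}(a) shows that every rate is at most $b$. Hence \eqref{eq:mix} holds on the next round, and it gives $U_{t+1}/U_t\le\sum_i\omega_i(1+x_i)=1$. By induction $U_T\le U_0$. Returning to the normalized prior and using $\Phi\le F$, we obtain
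\[
\sum_iq_i\exp\Big(\frac{[R_{T,i}]_+^2}{3D_{T,i}}\Big)\le q_{\min}U_0=O(\ln(T+2)).
\]
The variational formula for relative entropy then gives
\[
\sum_iu_i\frac{[R_{T,i}]_+^2}{3D_{T,i}}\le\RE(\bu\,\|\,\bq)+\ln\ln(T+2)+O(1),
\]
and the stated bound follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
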